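\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}

\title{Conversational Dueling Bandits in Generalized Linear Models:\\
A Proof by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conversational recommender learns both from the items it shows and from
questions about key-terms. Yang et al.\ (KDD 2024) bounded the regret of
ConDuel, an algorithm in which both kinds of feedback are pairwise
comparisons. Their proof combines a theorem on random matrices, a
self-normalized tail bound, and an optimism argument for the most informative
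pair of arms. We prove the same bound, with the same explicit leading term and
failure probability, by applying Ville's inequality once. The random matrix
theorem is replaced by a count of how often each question is asked. The
optimism argument is not needed, so the bound holds for every pair of candidate
arms. The noise is handled by the classical Gaussian integral, which we write
out. We also note that the eigenvalue in the published bound vanishes for a
spanner of exactly $d$ key-terms, and we prove the bound for enlarged spanners,
where it has content.
\end{abstract}

\section{Introduction}

A recommender that meets a new user can ask which of two topics the user
prefers, and such questions incur no regret. Yang et al.~\cite{yang} model this
as a dueling bandit with a generalized linear model (GLM). Their main result,
Theorem~1 of~\cite{yang}, states that their algorithm ConDuel has regret of
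order $\kappa_1^{-1}\sqrt{dT\log T/(b\lambda_B)}$ after a burn-in period. Here
$b$ is the rate of conversations, $\lambda_B$ measures how well the questions
cover $\mathbb{R}^d$, and $\kappa_1$ bounds the slope of the link from below.

The published proof has three parts. It builds a confidence ellipsoid from an
averaged Jacobian and the self-normalized bound of~\cite{abbasi}. It shows that
the design matrix grows linearly, by whitening the questions and quoting a
theorem on matrices with sub-Gaussian rows~\cite{li,vershynin}, which in turn
rests on a net argument and Bernstein's inequality. Finally, it uses that the
best arm is never eliminated and that the pair played is the most uncertain
one.

Much of this can be dropped. With $m$ key-terms in use there are only $m^2$
possible questions. Once each has been asked three quarters of its expected
number of times, the design matrix dominates three quarters of the expected
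contribution of the questions, term by term. All directions are then well
estimated, so every candidate arm is nearly optimal, whichever pair is played.
Our contributions are as follows.
\begin{itemize}
\item We give a complete proof of the ConDuel bound (Appendix~\ref{app:main}).
The only probabilistic result it quotes is Ville's inequality. It uses no
matrix concentration, nets, whitening or optimism.
\item The proof gives somewhat more. The bound holds for all horizons at once
and for any choice of two candidate arms. This includes the cheaper rule used
in the experiments of~\cite{yang}, which their theorem does not cover.
\item A separate short argument gives the bound for key-terms that change over
time (Section~\ref{sec:ext}). The main proof does not use it.
\end{itemize}

\section{Related Work}

\paragraph{Conversational Bandits.}
The model is due to Zhang et al.~\cite{zhang}. Apart from~\cite{yang}, the
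closest work is that of Wang et al.~\cite{wang} on linear rewards. They sample
key-terms from a barycentric spanner and divide a confidence radius by the
square root of a linearly growing eigenvalue, an outline that~\cite{yang} and
we both keep. Liu et al.~\cite{liu} use it with perturbed key-terms. Zou et
al.~\cite{zou} improve the dependence on curvature with a different algorithm.
Their treatment of arm duels, like that of~\cite{yang}, follows Saha's analysis
of the most informative pair~\cite{saha}.

\paragraph{Sources of the Techniques.}
None of our tools is new; the contribution is to show that they suffice. The
Gaussian integral is the method of mixtures~\cite{pena}, exactly as used by
Abbasi-Yadkori et al.~\cite{abbasi}, and we claim no simplification of that
step. The projected estimator and its factor $2$ are from Filippi et
al.~\cite{filippi}. Counting exploratory pulls with a scalar tail bound is
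familiar from $\epsilon$-greedy~\cite{auer}. That a well-conditioned design
makes optimism unnecessary is the idea behind analyses of greedy
algorithms~\cite{bastani,kannan}. Section~\ref{sec:ext} controls a Gram matrix
in the Frobenius norm, as in~\cite{kim,saux}, using the hyperbolic cosine
supermartingale of Pinelis~\cite{pinelis}; see also~\cite{js}.

\section{Problem Formulation}

We use the model of~\cite{yang}. In round $t$ the agent sees a finite set
$\cA_t$ of arms with features $x_{a,t}\in\mathbb{R}^d$. A key-term $k$ has a
feature $\tilde x_k$, which is a weighted average of arm features. All
features, and the unknown preference vector $\theta_*$, have Euclidean norm at
most $1$. We write $\|x\|_M=\sqrt{x^\top Mx}$.

\paragraph{Generalized Linear Dueling Feedback.}
Number all duels, between arms or between key-terms, in the order in which they
occur. Let $z_i$ be the difference of the two features in duel $i$, so that
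$\|z_i\|\le2$. Let $\cF_i$ be the history up to and including its answer $o_i$.
For an increasing link $\mu:\mathbb{R}\to[0,1]$,
\begin{equation}\label{eq:noise}
o_i=\mu(z_i^\top\theta_*)+\epsilon_i,\qquad
\E\bigl[e^{s\epsilon_i}\mid\cF_{i-1},z_i\bigr]\le e^{s^2R^2/2}
\quad(s\in\mathbb{R}).
\end{equation}
For binary answers one may take $R=1/2$.

\begin{assumption}\label{ass}
For a closed set $\Theta\ni\theta_*$, we have
$\kappa_1:=\inf\{\mu'(x^\top\theta):\|x\|\le2,\ \theta\in\Theta\}>0$.
\end{assumption}

The upper bounds on $\mu'$ and $\mu''$ assumed in~\cite{yang} are not needed.

\paragraph{Conversation Frequency.}
Fix $b\in(0,1)$. A conversation is a duel between two key-terms. By the time
the arms of round $t$ are chosen there have been $\lfloor bt\rfloor$
conversations, and hence $n_t=t-1+\lfloor bt\rfloor$ duels in all.

\paragraph{Cumulative Regret.}
Let $a_t^*$ maximize $x_{a,t}^\top\theta_*$ over $\cA_t$. If the pair
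$(a_t,a_t')$ is played, then
\[
r_t=\Bigl(x_{a_t^*,t}-\tfrac12\bigl(x_{a_t,t}+x_{a_t',t}\bigr)\Bigr)^{\!\top}
\theta_*\le2\|\theta_*\|,\qquad R(T)=\sum_{t=1}^Tr_t .
\]

\section{ConDuel with GLM and Regret Analysis}

We describe each module of ConDuel together with the one fact we need about it,
and then state the regret bound. The proofs are in Appendix~\ref{app:main}.

\subsection{ConDuel Algorithm}

Fix $\lambda>0$ and $\delta\in(0,1)$, and put $\gamma=\lambda/\kappa_1$. Define
\begin{gather*}
M_t=\gamma I+\sum_{i\le n_t}z_iz_i^\top,\qquad
S_t=\sum_{i\le n_t}\epsilon_iz_i,\qquad
D_t=1+\frac{4(1+b)t}{d\gamma},\\
\alpha_t=\frac2{\kappa_1}\Bigl(R\sqrt{d\log(D_t/\delta)}
+\sqrt{\lambda\kappa_1}\,\|\theta_*\|\Bigr).
\end{gather*}
This is the width of~\cite{yang}, where $\delta$ is misprinted as $\sigma$.

\subsubsection{Parameter Estimation}

Let $g_t(\theta)=\lambda\theta+\sum_{i\le n_t}\mu(z_i^\top\theta)z_i$ and
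$y_t=\sum_{i\le n_t}o_iz_i$. The regularized maximum likelihood estimate solves
$g_t(\theta)=y_t$. ConDuel uses its projection, called $\theta_t^{(1)}$
in~\cite{yang}:
\[
\hat\theta_t\in\arg\min_{\theta\in\Theta}\|g_t(\theta)-y_t\|_{M_t^{-1}} .
\]

\begin{lemma}\label{lem:est}
For every $t$,
$\ \|\hat\theta_t-\theta_*\|_{M_t}\le\frac2{\kappa_1}
\bigl(\|S_t\|_{M_t^{-1}}+\sqrt{\lambda\kappa_1}\,\|\theta_*\|\bigr)$.
\end{lemma}

\subsubsection{Arm Selection Module}

The candidate arms are
\[
\cC_t=\bigl\{a\in\cA_t:\ (x_{a',t}-x_{a,t})^\top\hat\theta_t\le
\alpha_t\|x_{a',t}-x_{a,t}\|_{M_t^{-1}}\ \text{ for all }a'\in\cA_t\bigr\}.
\]
We take the inequality to be weak, since the strict one in~\cite{yang} fails at
$a'=a$. The arm with the best estimated utility is always a candidate. ConDuel
plays the two candidates that are farthest apart in $\|\cdot\|_{M_t^{-1}}$. We
use only that they are candidates.

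\begin{lemma}\label{lem:arm}
If $a\in\cC_t$ and $w=x_{a_t^*,t}-x_{a,t}$, then
$w^\top\theta_*\le\bigl(\alpha_t+\|\hat\theta_t-\theta_*\|_{M_t}\bigr)
\|w\|_{M_t^{-1}}$.
\end{lemma}

\subsubsection{Key-term Selection Module}

In each conversation two key-terms are drawn uniformly from a fixed set $\cB$
of size $m$, independently of each other and of the past. For a question
$q=(k,k')\in\cB^2$ write $\Delta_q=\tilde x_k-\tilde x_{k'}$. As
in~\cite{yang}, let
\[
\Sigma=\frac1{m^2}\sum_{q\in\cB^2}\Delta_q\Delta_q^\top,\qquad
\lambda_B=\lambda_{\min}(\Sigma).
\]
Since $\|\Delta_q\|\le2$,
\begin{equation}\label{eq:trace}
d\lambda_B\le\tr\Sigma\le4 .
\end{equation}

\noindent\textbf{Remark.}
In~\cite{yang}, $\cB$ is a barycentric spanner with $m=d$. The differences of
$d$ points span at most $d-1$ dimensions, so in that case $\lambda_B=0$ and the
published bound is infinite. We do not rely on this degeneracy. We allow any
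$\cB$ and prove the bound whenever $\lambda_B>0$. Adding to the spanner one
key-term outside its affine hull achieves this, with $m=d+1$. If there is no
such key-term, then no choice of $\cB$ gives $\lambda_B>0$.

\medskip
Lemmas~\ref{lem:est} and~\ref{lem:arm} are deterministic. All the probability
is in the next statement.

\begin{lemma}\label{lem:prob}
Let $m\ge2$ and $\tau=33\,m^2\log(2m^2/\delta)/b$. With probability at least
$1-\delta$, both of the following hold:
\begin{align}
\|S_t\|_{M_t^{-1}}^2&\le R^2\bigl(d\log D_t+2\log(2/\delta)\bigr)
&&\text{for all }t\ge1,\label{eq:S}\\
M_t&\succeq\gamma I+\tfrac34\,bt\,\Sigma
&&\text{for all }t\ge\tau.\label{eq:M}
\end{align}
\end{lemma}

\subsection{Regret Upper Bound}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} holds, that $\lambda_B>0$, and that
$a_t,a_t'\in\cC_t$ in every round. With probability at least $1-\delta$, for
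all $T\ge1$,
\begin{equation}\label{eq:main}
R(T)\le2\tau+\frac{32}{\kappa_1}\left(
R\sqrt{d\log\Bigl(\Bigl(1+\frac{4\kappa_1(T+bT)}{d\lambda}\Bigr)\Big/\delta\Bigr)}
+\sqrt{\lambda\kappa_1}\,\|\theta_*\|\right)\sqrt{\frac{T}{2b\lambda_B}} .
\end{equation}
If $m\le2d$, as for a spanner with up to $d$ added key-terms, then
\begin{equation}\label{eq:t0}
2\tau\le t_0:=\frac{4\bigl(C_1\sqrt d+C_2\sqrt{\log(1/\delta)}\bigr)^2}
{b\lambda_B^2},\qquad C_1=57,\quad C_2=33 .
\end{equation}
\end{theorem}

With $t_0$ in place of $2\tau$, inequality~\eqref{eq:main} is Theorem~1
of~\cite{yang}, where the absolute constants $C_1,C_2$ are left unspecified.
The bound is abbreviated there as $\mathcal{O}(\kappa_1^{-1}\sqrt{dT\log T})$,
with $b$ and $\lambda_B$ treated as constants. By~\eqref{eq:trace}, the hidden
factor $\lambda_B^{-1/2}$ is at least $\sqrt d/2$; compare~\cite{liu,wang}.

\section{Extension to Time-Varying Key-terms}\label{sec:ext}

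The proof in~\cite{yang} treats identically distributed questions, but the text
also mentions a spanner that depends on the round. That case, and the case of a
large set $\cB$, require changing one supermartingale
(Appendix~\ref{app:ext}).

\begin{theorem}\label{thm:ext}
In Theorem~\ref{thm:main}, let the key-terms instead be chosen in any way such
that $\E[z_iz_i^\top\mid\cF_{i-1}]\succeq\lambda_BI$ for every conversation
$i$, where $\lambda_B>0$ is a constant. Then, with probability at least
$1-\delta$, inequality~\eqref{eq:main} holds for all $T$ with $t_0$ in place of
$2\tau$.
\end{theorem}

\section{Conclusion}

The regret bound of ConDuel follows from a Gaussian integral and a count of the
questions asked. The rule that picks a pair among the candidate arms plays no
part in it. A theoretical advantage for the most informative pair would
therefore have to come from a finer bound.

\appendix

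\section{Proofs for ConDuel Algorithm}\label{app:main}

We use Ville's inequality~\cite{ville}: if $(Z_n)$ is a nonnegative
supermartingale with $Z_0=1$, then with probability at least $1-\delta$ we have
$Z_n<1/\delta$ for all $n$. This is Markov's inequality for the process stopped
when it first reaches $1/\delta$.

\begin{proof}[Proof of Lemma~\ref{lem:est}]
The set $\{x^\top\theta:\|x\|\le2,\ \theta\in\Theta\}$ is a union of intervals
containing $0$. It is therefore an interval, and $\mu'\ge\kappa_1$ on it. With
$u=\hat\theta_t-\theta_*$, comparing term by term gives
\[
\kappa_1\|u\|_{M_t}^2
\le u^\top\bigl(g_t(\hat\theta_t)-g_t(\theta_*)\bigr)
\le2\,\|u\|_{M_t}\,\|y_t-g_t(\theta_*)\|_{M_t^{-1}} .
\]
The second step uses Cauchy--Schwarz and the fact that $g_t(\hat\theta_t)$ is
at least as close to $y_t$ as $g_t(\theta_*)$ is. Finally,
$y_t-g_t(\theta_*)=S_t-\lambda\theta_*$, and $M_t\succeq\gamma I$ gives
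$\|\lambda\theta_*\|_{M_t^{-1}}\le\sqrt{\lambda\kappa_1}\,\|\theta_*\|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:arm}]
Write $w^\top\theta_*=w^\top\hat\theta_t+w^\top(\theta_*-\hat\theta_t)$. Bound
the first term by the definition of $\cC_t$ with $a'=a_t^*$, and the second by
Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prob}]
Among the first $n$ duels, let $c_n$ be the number of conversations and $N_n^q$
the number of conversations that ask question $q$. Define
\[
W_n=\E_{v\sim\mathcal N(0,I/\gamma)}\exp\sum_{i\le n}
\Bigl(\frac{\epsilon_i\,v^\top z_i}{R}-\frac{(v^\top z_i)^2}2\Bigr),\qquad
U_n^q=\exp\Bigl(\frac{7c_n}{32m^2}-\frac{N_n^q}4\Bigr).
\]
By~\eqref{eq:noise}, $W$ is an average of nonnegative supermartingales, so it
is one. Each $U^q$ is one too. An arm duel leaves it unchanged, and a
conversation multiplies it by a factor of conditional mean
\[
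e^{7/(32m^2)}\Bigl(1-\frac{1-e^{-1/4}}{m^2}\Bigr)\le1,
\qquad\text{since }1-e^{-1/4}\ge\tfrac14-\tfrac1{32}=\tfrac7{32}.
\]
Apply Ville's inequality to $Z_n=\frac12W_n+\frac1{2m^2}\sum_qU_n^q$. With
probability at least $1-\delta$, we get $W_n<2/\delta$ and $U_n^q<2m^2/\delta$
for all $n$ and $q$. Take $n=n_t$.

Completing the square,
\[
W_{n_t}=\Bigl(\frac{\gamma}{2\pi}\Bigr)^{d/2}
\int_{\mathbb{R}^d}e^{v^\top S_t/R-v^\top M_tv/2}\,dv
=\frac{\exp\bigl(\|S_t\|_{M_t^{-1}}^2/(2R^2)\bigr)}{\sqrt{\det(M_t/\gamma)}} .
\]
The AM--GM inequality gives
$\det(M_t/\gamma)\le(\tr M_t/(d\gamma))^d\le D_t^d$, and~\eqref{eq:S} follows.

For $t\ge\tau$ and every $q$, the bound on $U^q$ gives
\[
m^2N_{n_t}^q\ge\tfrac78(bt-1)-4m^2\log(2m^2/\delta)\ge\tfrac34\,bt ,
\]
where we used $m^2\log(2m^2/\delta)\ge4\log8>7$. Hence
$M_t-\gamma I\succeq\sum_qN_{n_t}^q\Delta_q\Delta_q^\top
\succeq\frac34bt\,\Sigma$.
\end{proof}

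\begin{proof}[Proof of Theorem~\ref{thm:main}]
The second term of~\eqref{eq:main} equals $8\alpha_T\sqrt{2T/(b\lambda_B)}$.
Since $\lambda_B>0$ forces $m\ge2$, we may work on the event of
Lemma~\ref{lem:prob}.

If $D_T<4$, the trivial bound suffices. Indeed $T<d\gamma$ and
$r_t\le2\|\theta_*\|\le\alpha_T/\sqrt\gamma$, so
$R(T)\le\alpha_T\sqrt{dT}\le2\alpha_T\sqrt{T/\lambda_B}$ by~\eqref{eq:trace}.

If $D_T\ge4$, then for $t\le T$ the right side of~\eqref{eq:S} is at most
$2R^2d\log(D_T/\delta)$. Lemma~\ref{lem:est} then gives
$\|\hat\theta_t-\theta_*\|_{M_t}\le\sqrt2\,\alpha_T$. For $\tau\le t\le T$,
apply Lemma~\ref{lem:arm} to both arms played. Using $\|w\|\le2$,
inequality~\eqref{eq:M} and $1+\sqrt2\le\sqrt6$, we get
\[
r_t\le\frac{2(1+\sqrt2)\,\alpha_T}{\sqrt{3b\lambda_Bt/4}}
\le4\alpha_T\sqrt{\frac2{b\lambda_Bt}} .
\]
The rounds $t<\tau$ cost at most $2\tau$ in total, and
$\sum_{t\le T}t^{-1/2}\le2\sqrt T$. This proves~\eqref{eq:main}.

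Finally, if $m\le2d$, then $m\le8/\lambda_B$ by~\eqref{eq:trace}, and
$\log(2m^2)\le3d$. So
$2\tau\le4224\,(3d+\log(1/\delta))/(b\lambda_B^2)\le t_0$, which
is~\eqref{eq:t0}.
\end{proof}

\section{Proof for Time-Varying Key-terms}\label{app:ext}

\begin{proof}[Proof of Theorem~\ref{thm:ext}]
Taking traces again gives $d\lambda_B\le4$. For a conversation $i$ let
$X_i=z_iz_i^\top-\E[z_iz_i^\top\mid\cF_{i-1}]$, which has Frobenius norm
$\|X_i\|_F\le8$. Let $A_n$ be the sum of the $X_i$ over conversations $i\le n$,
and put
\[
U_n=\cosh(\eta\|A_n\|_F)\,e^{-32\eta^2c_n},\qquad\eta=\lambda_B/256 .
\]
We check that $U$ is a supermartingale. Let duel $n$ be a conversation and
$a=\|A_{n-1}\|_F$. Then $\|A_n\|_F^2\le a^2+64+2\tr(A_{n-1}X_n)$. The right
side lies in $[(a-8)^2,(a+8)^2]$, and its conditional mean is the midpoint of
that interval. The function $s\mapsto\cosh(\eta\sqrt s)$ has nonnegative Taylor
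coefficients, so it is increasing and convex on $[0,\infty)$. Bounding it by
its chord gives
\[
\E\bigl[\cosh(\eta\|A_n\|_F)\mid\cF_{n-1}\bigr]
\le\cosh(\eta a)\cosh(8\eta)\le\cosh(\eta a)\,e^{32\eta^2}.
\]

Apply Ville's inequality to $(W_n+U_n)/2$. With probability at least
$1-\delta$, we obtain~\eqref{eq:S} as before, together with
$\|A_n\|_F\le\lambda_Bc_n/8+256\log(4/\delta)/\lambda_B$ for all $n$. Therefore
\[
\lambda_{\min}(M_t)\ge\lambda_Bc_{n_t}-\|A_{n_t}\|_F
\ge\tfrac78\lambda_B(bt-1)-\frac{256\log(4/\delta)}{\lambda_B}
\ge\tfrac34\,b\lambda_Bt
\]
whenever $bt\ge7+2048\log(4/\delta)/\lambda_B^2$. Since $\lambda_B\le4$, this
holds for all $t\ge\tau':=2160\log(4/\delta)/(b\lambda_B^2)$. The proof
of~\eqref{eq:main} used~\eqref{eq:M} only through this eigenvalue bound, so it
applies with $\tau'$ in place of $\tau$. Lastly $2\tau'\le t_0$, because
$1080\log4\le C_1^2$ and $1080\le C_2^2$.
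\end{proof}

\end{document}
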